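# Turning Up the Heat: Which Sparse Regularizers Does Weight Decay Induce at Positive Temperature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard overparametrization with weight decay turns a sparse, non-smooth objective into a smooth one with the same minima. We ask whether the surrogate can also reproduce the Gibbs distribution of the original problem, for every loss and at every temperature. For norms we give a complete answer. A $C^2$ parametrization with this property exists if and only if the norm is a group lasso norm after a linear change of coordinates. The same holds for polynomial parametrizations at a single temperature. The nuclear norm, the fused lasso and the sparse-group lasso are therefore excluded, however many parameters are used. The proof rests on a new geometric theorem: a symmetric convex body whose universal barrier is a negative multiple of the logarithm of a polynomial is a product of ellipsoids. Non-convex $\ell_q$ penalties are less rigid. They admit a $C^\infty$ parametrization of this kind exactly when $k=2/q$ is an integer. We give an explicit polynomial one, with $k+2$ parameters per coordinate, that also matches all local minima.

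## 1 Introduction and Background

A sparse regularizer $\mathcal R$ is used in two ways. Added to a loss, it defines an estimator. Exponentiated, it defines a prior, as in the Bayesian lasso, group lasso and bridge [3, 4, 5]. In both roles, its non-smoothness is an obstacle for gradient methods.

### 1.1 Smooth Surrogates at Zero and Positive Temperature

**Zero temperature.** Building on Hoff [2], Kolb, Müller, Bischl and Rügamer [1] remove this obstacle for optimization. They replace
$$\mathcal P(\psi,\beta)=\mathcal L(\psi,\beta)+\lambda\mathcal R(\beta)\qquad\text{by}\qquad \mathcal Q(\psi,\xi)=\mathcal L(\psi,\mathcal K(\xi))+\lambda\|\xi\|^2,$$
where $\mathcal K$ is smooth and $\mathcal R(\beta)$ is the minimum of $\|\xi\|^2$ over the fiber $\mathcal K^{-1}(\beta)$. They list several such maps for the same regularizer. The maps differ widely in size, but all preserve the local minima of $\mathcal P$.

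**Positive temperature.** Adding isotropic Gaussian noise to the gradient flow of $\mathcal Q$ produces the equilibrium density proportional to $e^{-\mathcal Q/T}$. The whole fiber now contributes, and the equivalence can fail. For example, a product $uv$ of two Gaussians has a Bessel density with a logarithmic spike at zero, whereas the lasso corresponds to a Laplace density. Existing remedies add a singular, temperature-dependent term to the surrogate [6] or accept an approximation [7]. This leads to our question.

> For which regularizers can a single smooth map $\mathcal K$, with plain weight decay, carry $e^{-\mathcal Q/T}$ to $e^{-\mathcal P/T}$ for every loss and every $T$?

### 1.2 Our Contributions

We call such a map *exact*. In this work, we

- prove that the group lasso norms are the only norms with an exact $C^2$ parametrization, and that the lasso needs precisely $4d$ parameters in dimension $d$ (Theorem 1);
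- determine all $\ell_q$ penalties with an exact $C^\infty$ parametrization, and give explicit polynomials for them (Theorem 2);
- show that overparametrization by a factor of $2/q$ is unavoidable, even without smoothness (Lemma 1);
- characterize products of ellipsoids by their universal barrier (Theorem 3).

**Outline.** Section 2 states the main results. Sections 3 and 4 contain the constructions, and Section 5 proves that no other norm is possible. Sections 6 and 7 discuss related work and limitations. The proofs of most lemmas are in the appendix.

## 2 Set-Up for Exact Transfer and Main Results

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\pi_E$ for the orthogonal projection onto a subspace $E$. A *regularizer* is a continuous function $\mathcal R$ on $\mathbb R^d$ that is positive away from $0$ and positively homogeneous of some degree $2/k>0$. For $T>0$, define the probability measures
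$$\gamma_T(d\xi)\propto e^{-\|\xi\|^2/T}d\xi\ \text{ on }\mathbb R^m,\qquad \mu_T(d\beta)\propto e^{-\mathcal R(\beta)/T}d\beta\ \text{ on }\mathbb R^d .$$
Their normalizing constants are proportional to $T^{m/2}$ and $T^{kd/2}$. Weighted $\ell_2$ surrogates reduce to this setting by rescaling $\xi$.

**Definition 1 (Matching parametrization).** A continuous surjection $\mathcal K:\mathbb R^m\to\mathbb R^d$ is *matching* for $\mathcal R$ if every local minimizer of $\|\xi\|^2$ on $\mathcal K^{-1}(\beta)$ has value $\mathcal R(\beta)$, and the set of these minimizers is lower hemicontinuous in $\beta$.

This is Assumption 1 of [1] for weight decay. By Theorem 1 there, for $\lambda>0$ the objectives $\mathcal P$ and $\mathcal Q$ then have the same infimum, and $\mathcal K$ maps the local minimizers of $\mathcal Q$ onto those of $\mathcal P$.

**Definition 2 (Exact parametrization).** A Borel map $\mathcal K:\mathbb R^m\to\mathbb R^d$ is *exact* for $\mathcal R$ if it pushes $\gamma_T$ forward to $\mu_T$ for every $T>0$.

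The loss depends on $\xi$ only through $\mathcal K(\xi)$. An exact map therefore carries the Gibbs distribution of $\mathcal Q$ to that of $\mathcal P$, for every loss and all $\lambda,T>0$ for which they are normalizable. If $\mathcal K$ is positively homogeneous of degree $k$, it suffices to check exactness at $T=1$.

**General results.** We begin with two necessary conditions.

**Lemma 1 (Overparametrization is necessary).** *If $\mathcal K$ is exact, then $m\ge kd$. Equality forces $\|\xi\|^2=\mathcal R(\mathcal K(\xi))$ almost everywhere.*

In particular, the Hadamard product of $k\ge2$ factors is not exact, and neither are its weight-sharing variants or Powerpropagation. This contrasts with zero temperature, where no overparametrization is needed [1, Section 6.2].

**Lemma 2 (Leading term).** *If $\mathcal K$ is exact and $C^{\lceil k\rceil}$ near $0$, then $k$ is an integer, and the Taylor term of $\mathcal K$ of degree $k$ is itself exact.*

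A sufficient condition comes from the uniform scale mixture of Walker and Gutiérrez-Peña [8].

**Lemma 3.** *Let $m=kd+2$, and let $\mathcal K$ be positively homogeneous of degree $k$. If $\mathcal K$ maps the uniform distribution on the unit sphere to the uniform distribution on $\{\mathcal R\le1\}$, then $\mathcal K$ is exact.*

*Proof.* Under $\gamma_1$, the variable $t=\|\xi\|^2$ has density proportional to $t^{kd/2}e^{-t}$. Given $t$, the point $\mathcal K(\xi)$ is uniform on $\{\mathcal R\le t\}$, whose volume is proportional to $t^{kd/2}$. Its density is thus proportional to $\int_{\mathcal R(\beta)}^\infty e^{-t}dt=e^{-\mathcal R(\beta)}$. ∎

A *group lasso norm* is a norm $\sum_{j=1}^L\|(D\beta)_{\mathcal G_j}\|$, where $D$ is invertible and $\mathcal G_1,\dots,\mathcal G_L$ partition $\{1,\dots,d\}$. We write $n_j=|\mathcal G_j|$.

**Theorem 1 (Norms).** *For a norm $\mathcal R$ on $\mathbb R^d$, the following are equivalent.*

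- *(a) $\mathcal R$ has an exact parametrization that is $C^2$ near $0$.*
- *(b) Some polynomial map, of any degree and in any number of variables, pushes $\gamma_1$ forward to $\mu_1$.*
- *(c) $\mathcal R$ is a group lasso norm.*

*In this case there is a quadratic parametrization with $\sum_j(n_j+1)^2$ parameters that is both exact and matching. Every map as in (a) or (b) has at least $2(d+L)$ parameters. For the lasso, both numbers equal $4d$.*

For an integer $k\ge2$ and $\xi\in\mathbb R^{k+2}$, define
$$B_k(\xi)=\begin{cases}2(\xi_1^2+\dots+\xi_k^2)^{k/2}-\|\xi\|^k,& k\text{ even},\\[4pt] c_k\displaystyle\int_0^{\xi_1}\big(\|\xi\|^2-t^2\big)^{(k-1)/2}dt,& k\text{ odd},\end{cases}\tag{1}$$
where $c_k^{-1}=\int_0^1(1-t^2)^{(k-1)/2}dt$. In both cases $B_k$ is a homogeneous polynomial of degree $k$.

**Theorem 2 (Bridge penalties).** *Let $0<q\le1$ and $k=2/q$. The regularizer $\|\beta\|_q^q$ has an exact parametrization that is $C^{\lceil k\rceil}$ near $0$ if and only if $k$ is an integer. In that case, one copy of $B_k$ per coordinate gives a parametrization that is both exact and matching.*

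| Regularizer | Exact and matching polynomial | Parameters | Lower bound |
|---|---|---|---|
| $\ell_1$ | $2(u_1w_1+u_2w_2)$ per coordinate | $4d$ | $4d$ |
| $\ell_{2,1}$ | $2U_jw_j$ per group | $\sum_j(n_j+1)^2$ | $2(d+L)$ |
| Norms other than group lasso norms | none | | |
| $\ell_{2/k}$, integer $k\geq 2$ | $B_k$ per coordinate | $(k+2)d$ | $kd$ |
| $\ell_q$, $2/q\notin\mathbb N$ | none | | |

*Table 1. Overview. The distributional identities behind the first two rows are classical.*

## 3 Exact Group Lasso using Matrix–Vector Products

The following operation halves the exponent of a regularizer. The gamma mixture behind it is that of Kyung et al. [4] for groups and of Ke and Fan [9] for scalars.

**Lemma 4 (Halving the exponent).** *Let $\mathcal K:\mathbb R^m\to\mathbb R^d$ be a homogeneous polynomial map of degree $k$ that is exact for $\mathcal R$. Put $N=kd+1$. Then*
$$\widetilde{\mathcal K}(U,w)=\mathcal K(2Uw),\qquad U\in\mathbb R^{m\times N},\ w\in\mathbb R^N,$$
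*is exact for $\sqrt{\mathcal R}$. If $\mathcal K$ is matching, so is $\widetilde{\mathcal K}$.*

The identity map is exact and matching for $\|\beta\|^2$. Both properties are preserved by Cartesian products, under which regularizers add, and by invertible linear changes of $\beta$. This gives the following.

**Corollary 1.** *The map defined by $(D\beta)_{\mathcal G_j}=2U_jw_j$, with $U_j\in\mathbb R^{n_j\times(n_j+1)}$ and $w_j\in\mathbb R^{n_j+1}$, is exact and matching for the group lasso norm.*

Thus a group of size $n$ is represented by a sum of $n+1$ copies of the group Hadamard product of [1]. For $n=1$ this is the classical representation of a Laplace variable by four Gaussians [10].

For later use, note that for a group of size $n$, under $\gamma_1$,
$$\mathbb E\,e^{\langle y,2Uw\rangle}=\mathbb E\,e^{\|y\|^2\|w\|^2}=(1-\|y\|^2)^{-(n+1)/2},\qquad\|y\|<1.\tag{2}$$

## 4 Exact Non-Convex Regularization at Depth $k$

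The idea behind (1) is that on the sphere in $\mathbb R^{k+2}$, a suitable cumulative distribution function is a polynomial of degree $k$.

*Proof of Theorem 2.* Necessity is Lemma 2. For sufficiency we may take $d=1$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^{k+2}$.

- For even $k$, the variable $x=\theta_1^2+\dots+\theta_k^2$ has law $\mathrm{Beta}(k/2,1)$.
- For odd $k$, the variable $x=\theta_1$ has density proportional to $(1-x^2)^{(k-1)/2}$.

In both cases $B_k(\theta)=2I(x)-1$, where $I$ is the distribution function of $x$. Hence $B_k(\theta)$ is uniform on $[-1,1]$, and $B_k$ is exact by Lemma 3.

The function $I$ is strictly increasing on the range of $x$, and every local extremum of $x$ on the sphere is global. So every local maximum of $B_k$ on the sphere has value $1$, and every local minimum has value $-1$. For $\beta\neq0$, the fiber consists of the points $(\beta/B_k(\theta))^{1/k}\theta$ with $\beta B_k(\theta)>0$. The local minimizers of $\|\xi\|^2$ on it therefore form the set
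$$|\beta|^{1/k}\{\theta:\|\theta\|=1,\ B_k(\theta)=\operatorname{sign}\beta\},$$
and they have value $|\beta|^{2/k}$. The fiber over $0$ is a cone, so its only local minimizer is $0$. These sets are lower hemicontinuous in $\beta$. ∎

**Example.** The penalties $|\beta|^{2/3}$ and $|\beta|^{1/2}$ are induced at every temperature by
$$u^3+\tfrac32u\|v\|^2\quad(u\in\mathbb R,\ v\in\mathbb R^4)\qquad\text{and}\qquad\|u\|^4-2\|u\|^2\|v\|^2-\|v\|^4\quad(u\in\mathbb R^4,\ v\in\mathbb R^2).$$

**Corollary 2.** *For an integer $k\geq2$, the mixed penalty $\sum_j\|\beta_{\mathcal G_j}\|^{2/k}$ has an exact polynomial parametrization if $k$ is a power of two, or if all groups have size at most two.*

*Proof.* By Lemma 4 and Theorem 2, only a group of size two with odd $k$ remains. Let $\xi=(z,v)\in\mathbb C\times\mathbb R^{2k}$ and
$$\mathcal K(\xi)=z\prod_{l=1}^{(k-1)/2}\big(\|\xi\|^2-e^{2\pi il/k}\|v\|^2\big).$$
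On the unit sphere, $|\mathcal K|^2=1-\|v\|^{2k}$ is uniform on $[0,1]$, because $\|v\|^2\sim\mathrm{Beta}(k,1)$. The law of $\mathcal K$ is also rotation invariant, so it is uniform on the unit disc. Now apply Lemma 3. ∎

## 5 Rigidity: No Other Norm Has an Exact Transfer

### 5.1 Reduction to the Universal Barrier

Let $C\subset\mathbb R^d$ be an origin-symmetric convex body with support function $\phi$. Thus $\phi$ is a norm and $C$ is its dual ball. For $y\in\operatorname{int}C$, put
$$S_C(y)=\int_{\mathbb R^d}e^{\langle y,\beta\rangle-\phi(\beta)}d\beta=d!\,\operatorname{vol}\big((C-y)^\circ\big).$$
Up to constants, $\log S_C$ is the universal barrier of Nesterov and Nemirovskii [11]. The integral is holomorphic on $\operatorname{int}C+i\mathbb R^d$. For a body in a subspace we integrate over that subspace, and we set $S_{\{0\}}=1$.

**Lemma 5.** *Let $\mathcal R=\phi$, and suppose a polynomial map on $\mathbb R^m$ pushes $\gamma_1$ forward to $\mu_1$. Then $S_C^{-2}$ is a polynomial of degree at most $m$.*

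Call $C$ a *product of ellipsoids* if $C=F_1+\dots+F_L$, where $\mathbb R^d=V_1\oplus\dots\oplus V_L$ and $F_j$ is a centered ellipsoid spanning $V_j$. This holds exactly when $\phi$ is a group lasso norm, with $n_j=\dim V_j$. Let $Q_j(y)$ be the quadratic form defining $F_j$, evaluated at the $V_j$-component of $y$. Then (2) gives
$$S_C(y)=S_C(0)\prod_{j=1}^L\big(1-Q_j(y)\big)^{-(n_j+1)/2}.\tag{3}$$

**Theorem 3.** *Let $C$ be an origin-symmetric convex body. Then $S_C^{-1/s}$ is a polynomial for some $s>0$ if and only if $C$ is a product of ellipsoids.*

The "if" direction is (3). For the converse, assume throughout Sections 5.2 and 5.3 that $p=S_C^{-1/s}$ is a polynomial. We bound $\deg p$ from above by a tail estimate, and from below by the blow-up of $S_C$ at $\partial C$. The two bounds turn out to be compatible only for products of ellipsoids.

We use standard dimension theory of semialgebraic sets [13]. In particular, two coprime polynomials cannot both vanish on a set of dimension $d-1$.

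### 5.2 Two Bounds on the Degree

**Lemma 6 (A stable law).** *The polynomial $p$ is even, positive on $\operatorname{int}C$ and zero on $\partial C$. In particular, $C$ is semialgebraic. Moreover, $p(i\eta)>0$ for all real $\eta$, and $(2\pi)^{-d}p(i\eta)^{-s}$ is the density of a random vector $X$ with characteristic function $e^{-\phi}$. There is a unique finite even measure $\nu$ on the unit sphere such that*
$$\phi(\beta)=\int|\langle\beta,\theta\rangle|\,\nu(d\theta).$$

Thus $C$ is a zonoid with generating measure $\nu$ [12]. The generating measure of an ellipsoid is supported on the whole unit sphere of its span. Let $\Gamma=\{t\theta:t\in\mathbb R,\ \theta\in\operatorname{supp}\nu\}$.

**Lemma 7 (Upper bound).** *If the sums of $N$ elements of $\Gamma$ are dense in $\mathbb R^d$, then $s\deg p\le d+N$.*

**Faces.** Call a subspace $W$ a *flat* if it is spanned by the support of the restricted measure $\nu|_W$. The zero subspace is a flat. There are only countably many flats. Indeed, for the flats of dimension $j\geq1$, the sets of $j$-tuples spanning them are disjoint and have positive $\nu^{\otimes j}$-measure.

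For a flat $W$, write $\phi=\phi_W+\phi'$, where $\phi_W$ is generated by $\nu|_W$ and $\phi'$ by the rest of $\nu$. Then $\phi_W$ is the support function of a symmetric convex body $F_W$ in $W$.

For $x\ne0$, let $W(x)$ be the span of the support of $\nu|_{x^\perp}$. It is the largest flat in $x^\perp$. If $W(x)=W$, then $\phi'$ is differentiable at $x$ by dominated convergence. The face of $C$ exposed by $x$ is then
$$\partial\phi(x)=\nabla\phi'(x)+F_W.\tag{4}$$

For a polynomial $h$, let $E(h)$ be the span of its gradients. This is the smallest subspace $E$ with $h=h\circ\pi_E$.

**Lemma 8 (Boundary behavior).** *Every non-empty relatively open subset of $\partial C$ contains a point $y_0$, with a unique outer unit normal $x_0$, at which the following holds. We have $p=h^eg$, where $h$ is irreducible and vanishes on $\partial C$ near $y_0$, and $g(y_0)\ne0$. With $W=W(x_0)$ and $a=\nabla\phi'(x_0)$:*

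1. *$E(h)=W^\perp$;*
2. *$se=(\dim E(h)+1)/2$;*
3. *$w\mapsto g(a+w)$ is a non-zero multiple of $S_{F_W}^{-1/s}$ on the relative interior of $F_W$.*

Call an irreducible factor of $p$ a *boundary factor* if it vanishes on a non-empty relatively open subset of $\partial C$, and normalize it by $h(0)=1$. By Lemma 8, statement 2 holds for every boundary factor, and the product of all boundary factors vanishes on $\partial C$.

For each subspace $E$ that occurs, let $H_E$ be the product of the distinct boundary factors with $E(h)=E$. The symmetry $y\mapsto-y$ permutes these factors. We obtain the lower bound in the following form:
$$\text{each }H_E\text{ is even and non-constant, and }\prod_EH_E^{(\dim E+1)/(2s)}\text{ divides }p.\tag{5}$$

### 5.3 Proof of Theorem 3

We use induction on $d$. The case $d=0$ is trivial, with $L=0$.

**Step 1: A largest face.** Choose a flat $W\ne\mathbb R^d$ of largest dimension. Put
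$$E=W^\perp,\qquad n=\dim E,\qquad F=F_W,\qquad \bar C=\pi_EC.$$
By maximality, $W(x)=W$ for every non-zero $x\in E$. By (4), the fiber of $C$ over each point of $\partial\bar C$ is therefore a translate of $F$.

Let $O\subset\partial\bar C$ be non-empty, relatively open and semialgebraic. The part of $C$ over $O$ is a semialgebraic subset of $\partial C$ of dimension $d-1$, so it has relative interior. Each of its points has a normal in $E$. Lemma 8 thus gives a point $y_0$ over $O$ whose boundary factor $h$ satisfies $E(h)=E$. Since $O$ was arbitrary, $H:=H_E$ vanishes on all of $\partial\bar C$.

Fix one such $y_0$ and the corresponding $a$. Write $p=H^eG$, where $se=(n+1)/2$. By statement 3 of Lemma 8 and the induction hypothesis, $F=F_1+\dots+F_L$ is a product of ellipsoids in $W=V_1\oplus\dots\oplus V_L$. The factors of $H$ other than $h$ are non-zero constants on $a+W$. Hence (3) gives
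$$G(a+w)=c\prod_{j=1}^L\big(1-Q_j(w)\big)^{(n_j+1)/(2s)},\qquad c\ne0.\tag{6}$$
The exponents are integers, being orders of vanishing of a polynomial. So (6) holds on all of $W$, and
$$s\deg G\ge\dim W+L.\tag{7}$$

**Step 2: The projection $\bar C$ is an ellipsoid.** By uniqueness of generating measures, $\nu|_W$ is the sum of those of $F_1,\dots,F_L$. Hence $\Gamma$ contains every $V_j$. Since $\Gamma$ spans $\mathbb R^d$, every vector is a sum of $n+L$ elements of $\Gamma$. Lemma 7 and (7) give
$$\frac{n+1}2\deg H+\dim W+L\le s\deg p\le d+n+L .$$
As $d=n+\dim W$, it follows that $\deg H\le 4n/(n+1)<4$. Since $H$ is even, $H=1-Q$ for a quadratic form $Q$ on $E$. This form equals $1$ on $\partial\bar C$, so $\bar C$ is an ellipsoid.

**Step 3: A sharper upper bound.** For $x\in E$ we have $\phi(x)=\int|\langle x,\pi_E\theta\rangle|\,\nu(d\theta)$. So the generating measure of $\bar C$ is concentrated on the directions of $\pi_E\Gamma$. By Step 2, $\pi_E\Gamma$ is dense in $E$, and therefore $\Gamma+W$ is dense in $\mathbb R^d$. Lemma 7 now applies with $N=L+1$. Since $s\deg p=n+1+s\deg G$, we obtain
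$$s\deg G\le\dim W+L .$$

Let $E_1,\dots,E_M$ be the subspaces in (5) other than $E$. Put $H_i=H_{E_i}$ and $d_i=\dim E_i$. Then
$$\sum_{i=1}^M\frac{d_i+1}2\deg H_i\le\dim W+L.\tag{8}$$

**Step 4: The remaining factors.** We claim that $\prod_iH_i(a+w)=0$ for every $w$ in the relative boundary of $F$. Suppose not, and take an open ball $B$ around $a+w$ on which no $H_i$ vanishes. The convex set $B\cap\{Q\circ\pi_E<1\}$ avoids $\partial C$ and meets $\operatorname{int}C$, so its closure lies in $C$. Then $a+w'\in C$ for all $w'\in W$ near $w$. This is impossible, because the fiber of $C$ through $a$ is $a+F$.

Consider the irreducible factors $\chi$ of $\prod_j(1-Q_j)$. Block $j$ contributes one quadratic factor if $n_j\ge2$, and two affine factors if $n_j=1$. Each $\chi$ vanishes on an open piece of the relative boundary of $F$. By the claim, it divides some $H_i(a+\cdot)$, and these polynomials are non-zero by (6). Assign each $\chi$ to one such index $i$. Let $J_i$ be the set of blocks with a factor assigned to $i$.

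The polynomial $H_i(a+\cdot)$ is invariant under translations by $W\cap E_i^\perp$, and hence so are its factors. This subspace has codimension at most $d_i$ in $W$. A factor from block $j$ is invariant only under $\bigoplus_{l\ne j}V_l$. Consequently,
$$d_i\ge\sum_{j\in J_i}n_j,\qquad\deg H_i\ge\sum_{\chi\text{ assigned to }i}\deg\chi.$$
The factors from each block have total degree $2$, so summing over $i$ gives
$$\sum_{i=1}^M\frac{d_i+1}2\deg H_i\ge\sum_{j=1}^L(n_j+1)=\dim W+L.$$

By (8), equality holds in every term. Thus each $J_i$ is a single block $j$, with $d_i=n_j$, and $\deg H_i$ is the total degree assigned to $i$. That degree is at most $2$. Since $H_i$ is even and non-constant, it equals $2$, so all of block $j$ is assigned to $i$. We conclude that
$$M=L,\qquad n+\sum_id_i=d,\qquad H_i=1-Q_i'\circ\pi_{E_i}$$
for quadratic forms $Q_i'$ on $E_i$.

**Step 5: Conclusion.** The product $H\prod_iH_i$ vanishes on $\partial C$ and nowhere in $\operatorname{int}C$. So $\operatorname{int}C$ is the component containing $0$ of the set where this product is non-zero. That component is the star-shaped set
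$$\{y:Q(\pi_Ey)<1,\ Q_i'(\pi_{E_i}y)<1\text{ for all }i\}.$$
As $C$ is bounded, the map $y\mapsto(\pi_Ey,\pi_{E_1}y,\dots,\pi_{E_L}y)$ is injective. By the dimension count it is an isomorphism. It maps $\operatorname{int}C$ onto $\{Q<1\}\times\prod_i\{Q_i'<1\}$. Each factor is bounded, and is therefore an open ellipsoid. ∎

### 5.4 Consequences

*Proof of Theorem 1.* Lemma 2 gives (a) ⇒ (b), with the same number of parameters. Lemma 5 and Theorem 3 give (b) ⇒ (c). Corollary 1 gives (c) ⇒ (a) and the matching property. By (3), $S_C^{-2}$ has degree $2(d+L)$, so Lemma 5 gives $m\ge2(d+L)$. ∎

**Corollary 3.** *None of the following norms satisfies (a) or (b) of Theorem 1:*

1. *the nuclear norm on matrices with at least two rows and two columns;*
2. *the sparse-group lasso $\|\beta\|_1+\|\beta\|_{2,1}$, and the $\ell_{r,1}$ norm for $1<r<\infty$, $r\ne2$, if some group has size at least two;*
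3. *the $\ell_\infty$ norm for $d\ge3$;*
4. *the fused lasso $\|\beta\|_1+\sum_j|\beta_{j+1}-\beta_j|$ for $d\ge2$.*

*Proof.* For a group lasso norm, each connected component of the set of extreme points of the unit ball is a point or the boundary of an ellipsoid in a subspace. There are at most $2d$ components.

In cases 1 and 2, the rank-one matrices of norm one, respectively the unit sphere of a group, form a component of neither type. In case 3 there are $2^d>2d$ components. In case 4 the generating measure has $2d-1>d$ pairs of atoms, whereas that of a group lasso norm has at most $d$ pairs. ∎

The maps in [1] are only required to be $C^1$. The $C^2$ hypothesis of Theorem 1 cannot be lowered to that level, or even to Lipschitz derivatives.

**Proposition 1.** *Every norm that is $C^\infty$ away from $0$ has an exact parametrization that is $C^2$ away from $0$ and has a globally Lipschitz derivative.*

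## 6 Related Work

**Sampling with overparametrization.** The closest work is that of Cheltsov et al. [6]. They sample lasso and group lasso posteriors exactly, by restricting one Hadamard factor to be positive and adding a temperature-dependent logarithmic term. Their Cartesian reformulation $\sqrt{y^2+z^2}\,v$ is exact in our sense, but it is not differentiable. They raise the case of $\ell_q$ with $q<1$, and Theorem 2 supplies a smooth potential for it whenever $2/q$ is an integer.

Segert and Wycoff [7] approximate the nuclear norm prior by a product of two Gaussian matrices, and note that the two laws differ. Corollary 3 shows that no polynomial in Gaussian variables removes the discrepancy.

**Statistics literature.** Latent-variable representations of bridge priors exist for all $0<q<2$ [5, 14]. They use non-Gaussian latent variables, so they do not take the form of weight decay. We rely on the mixture identities in [4, 8, 9]. We are not aware of an earlier appearance of the polynomials (1) for $k\ge3$ in this role, or of an obstruction covering all parametrizations.

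**Convex geometry literature.** For polytopes, Theorem 3 follows from the bound on adjoint degrees of Baumbach, Freyer, Weigert and Winter [15, Theorem 3.5], who also identify zonotopes as the extremal case. Our theorem covers all symmetric bodies, with no assumption on the boundary.

Ellipsoids have been characterized by algebraic properties of their section volumes [16, 17]. That literature also compares boundary asymptotics with degree bounds. The stable law, and the treatment of faces that leads to products, are specific to our argument. Güler [18] connected the universal barrier with characteristic functions of cones. Wei [19] proves rigidity results for hyperbolic polynomials under a different hypothesis, concerning their Legendre transforms.

## 7 Summary and Discussion

Parametrizations that are interchangeable for optimization differ once noise is added. Among norms, weight decay through a $C^2$ map reproduces the intended prior at all temperatures only for the group lasso family. Among $\ell_q$ penalties, it does so through a $C^\infty$ map at exactly the integer depths. In these cases, one polynomial parametrization preserves both the local minima and all Gibbs distributions.

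Our results concern equilibrium distributions and make no claim about mixing times. Three questions remain open:

- The minimal number of parameters is determined for the lasso, but only bounded for larger groups and for $k\ge3$.
- We do not know whether $\ell_{2,2/k}$ has an exact polynomial parametrization when $k$ is not a power of two and some group has size at least three.
- Symmetry is essential in Theorem 3, since simplices also satisfy its hypothesis. The asymmetric bodies remain to be classified.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Fix $T\ne1$. The likelihood ratios are
$$\frac{d\gamma_T}{d\gamma_1}=T^{-m/2}e^{(1-1/T)\|\xi\|^2},\qquad\frac{d\mu_T}{d\mu_1}=T^{-kd/2}e^{(1-1/T)\mathcal R(\beta)}.$$
The corresponding Kullback–Leibler divergences are $\frac m2(T-1-\log T)$ and $\frac{kd}2(T-1-\log T)$. A pushforward cannot increase the divergence, so $m\ge kd$. Equality requires the two likelihood ratios to agree almost everywhere under $\beta=\mathcal K(\xi)$. This gives the second claim. ∎

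### A.2 Proof of Lemma 2

Let $Z\sim\gamma_1$. Exactness at $T=\varepsilon^2$ says that $\varepsilon^{-k}\mathcal K(\varepsilon Z)$ has law $\mu_1$ for every $\varepsilon>0$. Put $r=\lceil k\rceil$ and expand $\mathcal K=\sum_{j\le r}\mathcal K_j+o(\|\xi\|^r)$ into homogeneous terms.

If the first non-zero term had degree below $k$, these vectors would tend to infinity almost surely as $\varepsilon\to0$. Hence $\varepsilon^{-k}\mathcal K(\varepsilon Z)=\varepsilon^{r-k}(\mathcal K_r(Z)+o(1))$. Since $\mu_1$ is not a point mass, $r=k$ and $\mathcal K_k(Z)\sim\mu_1$. ∎

### A.3 Proof of Lemma 4

*Exactness.* Let $(U,w)\sim\gamma_1$ and $t=\|w\|^2$. The density of $t$ is proportional to $t^{(kd-1)/2}e^{-t}$. Given $w$, the vector $2Uw$ has law $\gamma_{4t}$, so $\widetilde{\mathcal K}(U,w)$ has law $\mu_{4t}$. Its unconditional density is therefore proportional to
$$\int_0^\infty t^{-1/2}e^{-t-\mathcal R(\beta)/(4t)}dt=\sqrt\pi\,e^{-\sqrt{\mathcal R(\beta)}}.$$

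*Matching.* Let $(U,w)$ locally minimize $\|U\|^2+\|w\|^2$ subject to $2Uw=\zeta\ne0$. For fixed $w$, the problem in $U$ is strictly convex, so $U=\zeta w^\top/(2\|w\|^2)$. The rescaling $(U/t,tw)$ then forces $\|U\|=\|w\|$. Thus, for some unit vector $\theta$,
$$(U,w)=\sigma_\theta(\zeta):=\Big(\zeta\theta^\top/\sqrt{2\|\zeta\|},\ \sqrt{\|\zeta\|/2}\;\theta\Big),$$
with cost $\|\zeta\|$. For $\zeta=0$ the constraint set is a cone, and the only local minimizer is $\sigma_\theta(0):=0$. Each $\sigma_\theta$ is continuous.

A local minimizer on $\widetilde{\mathcal K}^{-1}(\beta)$ is therefore of the form $\sigma_\theta(\zeta)$. By continuity of $\sigma_\theta$, the point $\zeta$ locally minimizes $\|\zeta\|$ on $\mathcal K^{-1}(\beta)$, so the cost is $\sqrt{\mathcal R(\beta)}$. The minimizers for $\widetilde{\mathcal K}$ are exactly the images under the maps $\sigma_\theta$ of those for $\mathcal K$. This gives lower hemicontinuity. ∎

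### A.4 Proof of Lemma 5

Let $\mathcal K$ be the polynomial map. The measure $\mu_1$ has a finite exponential moment. A polynomial of degree at least three grows at least cubically on an open cone, so $\deg\mathcal K\le2$.

Write $\langle y,\mathcal K(\xi)\rangle=\xi^\top A(y)\xi+\langle b(y),\xi\rangle+c(y)$, where $A(y)$ is symmetric and linear in $y$. Fix $y$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A(y)$. For small real $t$, Gaussian integration gives
$$\frac{S_C(ty)}{S_C(0)}=e^{\rho(t)}\prod_{l=1}^m(1-t\lambda_l)^{-1/2}.$$
Here $\rho$ is a real rational function with $\rho(0)=0$, all of whose finite poles are real.

Under $\mu_1$, the variable $\phi(\beta)$ has law $\mathrm{Gamma}(d,1)$ and is independent of $\Theta=\beta/\phi(\beta)$. The left side therefore also equals $\mathbb E(1-t\langle y,\Theta\rangle)^{-d}$. Both expressions extend holomorphically to $\operatorname{Im}t>0$, where the latter is bounded in modulus by $(|t|/\operatorname{Im}t)^d$.

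Hence $\operatorname{Re}\rho$ grows at most logarithmically as $t$ tends to a real point, or to infinity, along a non-horizontal line in the upper half-plane. Suppose $\rho$ had a pole there of order $j\ge1$, with leading coefficient $\alpha\in\mathbb R\setminus\{0\}$. Some angle $\vartheta\in(0,\pi)$ has $\alpha\cos(j\vartheta)>0$, and along it $\operatorname{Re}\rho$ would grow like a power. So $\rho$ has no poles, and $\rho\equiv0$.

It follows that $S_C(y)^{-2}=S_C(0)^{-2}\det(I-A(y))$ near $0$, and on $\operatorname{int}C$ by analyticity. ∎

### A.5 Proof of Lemma 6

The function $S_C$ is even and positive, so $p$ is even and positive on $\operatorname{int}C$. For $y\in\partial C$, the function $\phi-\langle y,\cdot\rangle$ vanishes on a ray and is bounded on a tube around it. The integral defining $S_C(y)$ therefore diverges. By Fatou's lemma, $S_C\to\infty$ at $\partial C$, so $p=0$ there. Hence $\operatorname{int}C$ is a component of $\{p\ne0\}$, and it is semialgebraic.

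For real $\eta$ and $t$, the value $p(it\eta)$ is real because $p$ is even. By analyticity, $S_C(it\eta)=p(it\eta)^{-s}$ from $t=0$ up to the first zero of $p(it\eta)$. Since $|S_C(it\eta)|\le S_C(0)$, there is no such zero.

Thus the continuous integrable function $e^{-\phi}$ has a positive Fourier transform. That transform is then integrable, and Fourier inversion gives the claimed density.

By homogeneity of $\phi$, the vector $X$ is symmetric $1$-stable. Every such vector has characteristic function $\exp(-\int|\langle\beta,\theta\rangle|\,\nu(d\theta))$ for a unique finite even measure $\nu$ [20, Theorem 2.4.3]. ∎

### A.6 Proof of Lemma 7

The vector $X/t$ has the law at time $1/t$ of a Lévy process $Y$ with Lévy measure $\Pi=\frac2\pi r^{-2}dr\,\nu(d\theta)$, in polar coordinates. As $\tau\to0$, the measures $\tau^{-1}\mathbb P(Y_\tau\in\cdot)$ converge vaguely to $\Pi$ away from the origin [21, Corollary 8.9]. Hence
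$$\liminf_{t\to\infty}\,t\,\mathbb P(X/t\in O)>0\quad\text{for every open set }O\text{ meeting }\Gamma.\tag{9}$$

By density, choose $u=u_1+\dots+u_N$, with $u_l\in\Gamma$, at which the top-degree form of $p$ is non-zero. Let $B$ be a closed ball of radius $\varepsilon$ around $u$ on which that form does not vanish. The density in Lemma 6 gives
$$\mathbb P(X/t\in B)=O(t^{d-s\deg p}).$$

On the other hand, $X$ has the law of $(X_1+\dots+X_N)/N$ for independent copies $X_l$. If $\|X_l/t-Nu_l\|<\varepsilon$ for all $l$, this average lies in $tB$. By (9), $\mathbb P(X/t\in B)\ge ct^{-N}$ for some $c>0$ and all large $t$. Comparing exponents proves the claim. ∎

### A.7 Proof of Lemma 8

**(i) Choice of the point.** Let $\Sigma$ be the given open set. The points where two distinct irreducible factors of $p$ vanish, or where one vanishes together with its gradient, form a closed set of dimension at most $d-2$. After shrinking $\Sigma$, we may thus write $p=h^eg$ with $h=0$, $\nabla h\ne0$ and $g\ne0$ on $\Sigma$. By invariance of domain, $\Sigma$ is an open piece of the smooth hypersurface $\{h=0\}$.

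Shrink $\Sigma$ again so that its Gauss map $y\mapsto x(y)$ has constant rank, say $n-1$. The fiber of this map through $y$ is a manifold without boundary of dimension $d-n$. It is also a relatively open subset of the face $\partial\phi(x(y))$. By (4), $\dim W(x(y))=d-n$, and $y$ lies in the relative interior of its face.

As $W$ ranges over the countably many flats of dimension $d-n$, the relatively closed sets $\{y\in\Sigma:x(y)\perp W\}$ cover $\Sigma$. By Baire's theorem, after a last shrinking, $W(x(y))=W$ is constant on $\Sigma$. Put $E=W^\perp$, so that $\dim E=n$. The Gauss map is then a submersion into the unit sphere of $E$.

For $w\in W$, the derivative $\partial_wh$ vanishes on $\Sigma$. It is thus divisible by $h$, and it is zero because its degree is smaller. Hence $E(h)\subset E$. Equality holds because the normals fill an open subset of the sphere of $E$. This proves statement 1.

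**(ii) Local coordinates.** Fix any $y_0\in\Sigma$. Put $x_0=x(y_0)$, $a=\nabla\phi'(x_0)$ and $E_0=E\cap x_0^\perp$.

Near $y_0$, the boundary is a cylinder over a hypersurface in $E$ whose Gauss map is a local diffeomorphism. The local inverse of that map is the gradient of $\phi|_E$ on the sphere. So $\phi|_E$ is smooth near $x_0$, and its Hessian $\Lambda$ at $x_0$ is positive definite on $E_0$. For $v\in E_0$,
$$\Delta(v):=\phi(x_0+v)-\langle a,x_0+v\rangle=\tfrac12\langle v,\Lambda v\rangle+o(\|v\|^2).$$

Let $y=a+w\in\Sigma$ with $w\in W$ close to $y_0-a$, so that $w$ lies in the relative interior of $F_W$. For small $\delta>0$, the point $y_\delta=y-\delta x_0$ lies in $\operatorname{int}C$. For a small $\varepsilon>0$, consider the open cone
$$\Omega=\{x+z:\ x=t(x_0+v),\ t>0,\ v\in E_0,\ \|v\|<\varepsilon,\ z\in W\}.$$
The non-negative function $\phi-\langle y,\cdot\rangle$ vanishes only on the ray through $x_0$. Outside $\Omega$, it is therefore at least a positive multiple of $\|\beta\|$. So the contribution of the complement of $\Omega$ to $S_C(y_\delta)$ stays bounded as $\delta\to0$.

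The contribution of $\Omega$ equals
$$\int_0^\infty\!\!\int_{\|v\|<\varepsilon}t^{n-1}e^{-\delta t-t\Delta(v)}J\big(t(x_0+v)\big)\,dv\,dt,\tag{10}$$
where
$$J(x)=\int_We^{\langle w,z\rangle-\phi_W(z)-\omega(x,z)}dz,\qquad \omega(x,z)=\phi'(x+z)-\phi'(x)-\langle a,z\rangle .$$

**(iii) The limit.** For subgradients $a'\in\partial\phi'(x)$ and $a''\in\partial\phi'(x+z)$, convexity gives
$$\langle a'-a,z\rangle\le\omega(x,z)\le\langle a''-a,z\rangle.$$
The subdifferential of $\phi'$ is constant along open rays, and it shrinks to $\{a\}$ as the direction tends to $x_0$. Thus $\omega(x,z)\to0$ for fixed $z$ as $t\to\infty$ and $v\to0$.

Since $w$ is interior to $F_W$, we have $\phi_W(z)-\langle w,z\rangle\ge2c\|z\|$ for some $c>0$. For small $\varepsilon$, we also have $\omega(x,z)\ge-c\|z\|$ on $\Omega$. Hence $J$ is bounded there, and $J\to S_{F_W}(w)$ as $t\to\infty$ and $v\to0$.

Substitute $t=\tau/\delta$ and $v=\sqrt\delta\,u$ in (10). This produces the factor $\delta^{-(n+1)/2}$. For small $\varepsilon$, the new integrand is dominated by a multiple of $\tau^{n-1}e^{-\tau(1+c'\|u\|^2)}$ with $c'>0$, which is integrable on $(0,\infty)\times E_0$. Therefore
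$$\delta^{(n+1)/2}S_C(y_\delta)\longrightarrow\kappa\,S_{F_W}(w),\qquad\kappa=\int_0^\infty\!\!\int_{E_0}\tau^{n-1}e^{-\tau(1+\langle u,\Lambda u\rangle/2)}du\,d\tau .$$

On the other hand, $S_C=p^{-s}$ and $\nabla h(y)=\nabla h(y_0)$ give
$$S_C(y_\delta)\sim\big(\delta\|\nabla h(y_0)\|\big)^{-se}\,|g(a+w)|^{-s}.$$
Comparing powers of $\delta$ proves statement 2. Comparing coefficients proves statement 3 for $w$ in an open subset of $W$, and then on the relative interior of $F_W$ by analyticity. ∎

### A.8 Proof of Proposition 1

For $d=1$, use Corollary 1. For $d\ge2$, let $(x,v)\in\mathbb R^d\times\mathbb R^{d+2}$ be uniform on the unit sphere. Let $I$ be the distribution function of $\|x\|^2\sim\mathrm{Beta}(d/2,d/2+1)$. Then
$$\kappa(x,v)=x\,\big(I(\|x\|^2)/\|x\|^d\big)^{1/d}$$
is uniform on the Euclidean unit ball. The quotient extends to a positive analytic function of $\|x\|^2\in[0,1)$. Near $v=0$, the quantity $1-I(\|x\|^2)$ is $\|v\|^{d+2}$ times an analytic function. So $\kappa$ is $C^2$ on the sphere.

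The body $\{\mathcal R\le1\}$ is smoothly diffeomorphic to the closed Euclidean ball. By Dacorogna and Moser [22], every smooth positive function of mean one on that ball is the Jacobian determinant of a $C^2$ diffeomorphism of the ball. Composing, we obtain a $C^2$ diffeomorphism $\Phi$ from the ball onto $\{\mathcal R\le1\}$ with constant Jacobian determinant.

The map $\mathcal K(\xi)=\|\xi\|^2\Phi(\kappa(\xi/\|\xi\|))$ is exact by Lemma 3. It is positively homogeneous of degree two and $C^2$ away from $0$, so its derivative is Lipschitz. ∎
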